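# A short proof of the convergence theorem for the truncated squared hinge loss SVM

Claude

*Autonomous unpublished manuscript*

**Keywords:** Support vector machine; Truncated squared hinge loss; ADMM; Working set; Optimality theory; Global convergence

**Abstract.** The support vector machine with truncated squared hinge loss ($L_{ts}$-SVM) is a nonconvex and nonsmooth classification model. Wang, Li and Wang solve it by an alternating direction method of multipliers with a working set ($L_{ts}$-ADMM). Their main theorem states that the limit of the iterates is a local optimal solution, and its proof passes through a theory of proximal stationary points. We derive the theorem directly from two identities that hold at every iteration. They show that the objective is convex and differentiable near the limit, and that its gradient vanishes at the limit. No proximal operator, subsequence or neighborhood estimate is needed. We also give short proofs of the two optimality theorems of the same paper, and remove a hypothesis from one of them.

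## 1. Introduction

A support vector machine (SVM) [1] learns a hyperplane $\langle \mathbf w,\mathbf x\rangle+b=0$ from samples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]:=\{1,\dots,m\}$. For a loss $\ell$ and a weight $\eta>0$, its soft-margin form is

$$\min_{\mathbf w\in\mathbb R^n,\ b\in\mathbb R}\ \frac12\|\mathbf w\|^2+\eta\sum_{i=1}^m\ell\big(1-y_i(\langle\mathbf w,\mathbf x_i\rangle+b)\big).\tag{1}$$

A bounded loss limits the influence of outliers. It also makes (1) nonconvex, so the local optimality of a computed classifier needs proof. This paper concerns the result of this kind obtained by Wang, Li and Wang [2, Theorem 4.2].

### 1.1. Related work

The relevant work falls into three groups.

**a) Proximal stationarity and working sets.** Wang et al. [3] developed a working-set ADMM for the $0/1$ loss and analyzed it in two stages: the limit is a proximal stationary point, and every such point is a local minimizer. The second stage was carried out for the ramp loss in [4]. Both stages appear in [2], and recently in [5] for a hybrid truncated loss. The proof in [2] is the only one we know for the present algorithm.

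**b) Minima of convex functions.** A minimum of finitely many continuous convex functions is convex near any point where only one piece is active; see Van Dessel and Glineur [6, Section 1]. Dao and Tam [7, Proposition 5.2] characterize its local minimizers as the points that minimize every active piece. Lemma 2.1 and the proof of Theorem 3.1 below are elementary instances of these known ideas. Local convexity also enters one case of the proof of [2, Theorem 3.2].

**c) Truncated quadratics.** It is known that minimizers of truncated quadratic models stay away from the truncation point; see Nikolova [8]. Fornasier and Ward [9] use the jump of the associated thresholding map to prove convergence of iterative thresholding to local minimizers. We use the same kind of gap.

Our proofs do not rely on any result from these papers.

### 1.2. Truncated squared hinge loss SVM

From now on, $\ell$ is the truncated squared hinge loss

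$$\ell(t):=\min\{t_+^2,\,1\},\qquad t_+:=\max\{t,0\}.\tag{2}$$

In the notation of Table 1, problem (1) is the minimization of

$$f(\mathbf w,b):=\tfrac12\|\mathbf w\|^2+\eta L_{ts}(\mathbf r(\mathbf w,b)),\tag{3}$$

and the $L_{ts}$-SVM of [2] is its constrained form

$$\min_{\mathbf w,b,\mathbf d}\ \tfrac12\|\mathbf w\|^2+\eta L_{ts}(\mathbf d)\quad\text{s.t.}\quad\mathbf d=\mathbf r(\mathbf w,b).\tag{4}$$

Since $\mathbf r$ is continuous, a feasible $(\mathbf w,b,\mathbf d)$ is a local optimal solution of (4) exactly when $(\mathbf w,b)$ is a local minimizer of $f$.

### 1.3. Our contributions

**(i) A direct proof of the main theorem.** The proof in [2] computes a proximal operator, extracts a subsequence with constant working set, and shows that the limit is proximal stationary. It then applies a sufficiency theorem, whose proof uses five index sets, an explicit neighborhood and three cases. Our proof (Theorem 4.1) replaces this chain by the identities (11) and (12), together with the fact that a zero of the gradient minimizes a convex function (Lemma 2.1).

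**(ii) Short proofs of the optimality conditions.** We recover [2, Theorems 3.1 and 3.2] without subdifferential calculus. The first of these assumes that no $d_i^*$ equals $1$. We show that this holds automatically.

### 1.4. Organization

Section 2 contains two lemmas, and Section 3 treats the optimality conditions. Section 4 states the algorithm and proves the main theorem. **That proof uses only Subsection 2.1**, so the reader may go straight from there to Section 4. Section 5 gives two examples concerning the statement of the theorem, and Section 6 concludes.

### 1.5. Notation

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbf e$, $\mathbf y$ | $(1,\dots,1)^\top$ and $(y_1,\dots,y_m)^\top$ in $\mathbb R^m$ |
| $H$ | the $m\times n$ matrix with rows $y_i\mathbf x_i^\top$ |
| $\mathbf r(\mathbf w,b)$ | $\mathbf e-H\mathbf w-b\mathbf y$ |
| $L_{ts}(\mathbf d)$ | $\sum_{i=1}^m\ell(d_i)$ |
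| $H_\Gamma$, $\mathbf d_\Gamma$ | the rows of $H$ and the entries of $\mathbf d$ indexed by $\Gamma\subseteq[m]$ |

## 2. Preliminaries

### 2.1. Derivative of truncated squared hinge loss function

The loss is convex and continuously differentiable on each of the half-lines $(-\infty,1)$ and $(1,\infty)$, with

$$\ell'(t)=2t_+\quad(t<1),\qquad\ell'(t)=0\quad(t>1).\tag{5}$$

This gives a test for local optimality.

**Lemma 2.1.** *Let $\mathbf d^*=\mathbf r(\mathbf w^*,b^*)$ have no entry equal to $1$, and put $\beta_i^*:=-\eta\ell'(d_i^*)$. Then*

$$\nabla f(\mathbf w^*,b^*)=\big(\mathbf w^*+H^\top\boldsymbol\beta^*,\ \langle\mathbf y,\boldsymbol\beta^*\rangle\big).\tag{6}$$

*If this vector is zero, then $(\mathbf w^*,b^*,\mathbf d^*)$ is a local optimal solution of (4).*

**Proof.** On a small ball around $(\mathbf w^*,b^*)$, each affine function $r_i$ stays in one of the two half-lines. Hence $f$ is convex and differentiable on the ball, and the chain rule gives (6). By convexity, a zero of the gradient minimizes $f$ on the ball. □

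### 2.2. Proximal operator of truncated squared hinge loss function

This subsection prepares for Section 3. For $\kappa>0$, let $\theta_\kappa:=\sqrt{1+2\kappa\eta}>1$ and

$$\operatorname{prox}_{\kappa\eta L_{ts}}(\mathbf s):=\arg\min_{\mathbf u\in\mathbb R^m}\ \tfrac12\|\mathbf u-\mathbf s\|^2+\kappa\eta L_{ts}(\mathbf u).$$

**Lemma 2.2.** *We have $\mathbf u\in\operatorname{prox}_{\kappa\eta L_{ts}}(\mathbf s)$ if and only if*

$$u_i\notin(1/\theta_\kappa,\theta_\kappa)\quad\text{and}\quad s_i=u_i+\kappa\eta\,\ell'(u_i),\qquad i\in[m].\tag{7}$$

**Proof.** By separability we may take $m=1$. By (2), the objective is the minimum of the two strictly convex functions

$$\tfrac12(u-s)^2+\kappa\eta u_+^2\qquad\text{and}\qquad\tfrac12(u-s)^2+\kappa\eta .$$

The first is minimized where $s=u+2\kappa\eta u_+$, with value $\kappa\eta s_+^2/\theta_\kappa^2$. The second is minimized at $u=s$, with value $\kappa\eta$. So the first minimizer is optimal exactly when $s\le\theta_\kappa$, that is, when $u\le1/\theta_\kappa$. The second function attains the optimal value exactly when $u=s\ge\theta_\kappa$. By (5), these two alternatives are (7). □

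## 3. Optimality theory of $L_{ts}$-SVM

We recall the stationarity notion of [2], and then show that it is necessary and sufficient for local optimality.

**Definition 3.1.** The point $(\mathbf w^*,b^*,\mathbf d^*)$ is *proximal stationary* with parameter $\kappa>0$ if some $\boldsymbol\beta^*\in\mathbb R^m$ satisfies

$$\begin{gathered}\mathbf w^*+H^\top\boldsymbol\beta^*=\mathbf 0,\qquad\langle\mathbf y,\boldsymbol\beta^*\rangle=0,\qquad\mathbf d^*=\mathbf r(\mathbf w^*,b^*),\\ \mathbf d^*\in\operatorname{prox}_{\kappa\eta L_{ts}}(\mathbf d^*-\kappa\boldsymbol\beta^*).\end{gathered}\tag{8}$$

By Lemma 2.2, the inclusion in (8) is equivalent to

$$d_i^*\notin(1/\theta_\kappa,\theta_\kappa)\quad\text{and}\quad\beta_i^*=-\eta\ell'(d_i^*),\qquad i\in[m].\tag{9}$$

**Theorem 3.1** (First-order necessary condition). *Let $(\mathbf w^*,b^*,\mathbf d^*)$ be a local optimal solution of (4). Then no $d_i^*$ equals $1$, and the point is proximal stationary with parameter $\kappa$ exactly when*

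$$0<\kappa\le\kappa^*:=\min_{i:\,d_i^*>0}\frac{\max\{(d_i^*)^2,(d_i^*)^{-2}\}-1}{2\eta}\qquad(\min\emptyset:=+\infty).$$

**Proof.** For $S\subseteq[m]$, the function

$$f_S:=\tfrac12\|\mathbf w\|^2+\eta\sum_{i\in S}(r_i)_+^2+\eta(m-|S|)$$

is differentiable and satisfies $f_S\ge f$. Take $S=\{i:d_i^*<1\}$. Then $f_S=f$ at $(\mathbf w^*,b^*)$, so this point locally minimizes $f_S$, and $\nabla f_S$ vanishes there.

If $d_j^*=1$, the same holds for $f_{S\cup\{j\}}$. But the two derivatives in $b$ differ by $2\eta y_j\ne0$, a contradiction. Hence no $d_j^*$ equals $1$.

Now (6) applies and gives the equations in (8) with $\beta_i^*=-\eta\ell'(d_i^*)$. The remaining condition in (9) is equivalent to $\kappa\le\kappa^*$. □

The number $\kappa^*$ is positive and equals the smaller of the thresholds $\kappa_1^*,\kappa_2^*$ of [2]. The converse is immediate.

**Theorem 3.2** (First-order sufficient condition). *Every proximal stationary point is a local optimal solution of (4).*

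**Proof.** Since $1\in(1/\theta_\kappa,\theta_\kappa)$, conditions (8) and (9) give the hypotheses of Lemma 2.1. □

## 4. Fast algorithm of $L_{ts}$-SVM

### 4.1. $L_{ts}$-ADMM framework

Fix $\tau,\rho>0$ and any starting point $(\mathbf w^0,b^0,\mathbf d^0,\boldsymbol\beta^0)$. Put

$$\theta:=\sqrt{1+2\eta/\tau}>1,\qquad\mathbf r^k:=\mathbf r(\mathbf w^k,b^k),\qquad\mathbf g^k:=\mathbf r^k-\boldsymbol\beta^k/\tau.$$

The working set at step $k$ is

$$\Gamma_k:=\{i:0<g_i^k<\theta\}\cup\{i:g_i^k=\theta,\ \beta_i^k\ne0\}.$$

The $L_{ts}$-ADMM determines $\mathbf d^{k+1}$, $\mathbf w^{k+1}$, $b^{k+1}$ and $\boldsymbol\beta^{k+1}$, in this order, from

$$d_i^{k+1}=\begin{cases}g_i^k/\theta^2,&i\in\Gamma_k,\\ g_i^k,&i\notin\Gamma_k,\end{cases}\tag{10a}$$

$$\mathbf w^{k+1}+H_{\Gamma_k}^\top\Big[\boldsymbol\beta^k+\tau\big(\mathbf d^{k+1}-\mathbf r(\mathbf w^{k+1},b^k)\big)\Big]_{\Gamma_k}=\mathbf 0,\tag{10b}$$

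$$\big\langle\mathbf y,\ \boldsymbol\beta^k+\tau(\mathbf d^{k+1}-\mathbf r^{k+1})\big\rangle=0,\tag{10c}$$

$$\beta_i^{k+1}=\begin{cases}\beta_i^k+\rho\tau(d_i^{k+1}-r_i^{k+1}),&i\in\Gamma_k,\\ 0,&i\notin\Gamma_k.\end{cases}\tag{10d}$$

These are equations (32), (35), (38) and (39) of [2], with the terms of the two linear equations moved to one side.

**Remark 4.1.** Equation (32) of [2] prints the divisor $\theta$ in place of $\theta^2$. This is a misprint: that paper defines the step as a proximal step, whose divisor is $\theta^2$, and uses it as one in its proof. With the printed divisor the theorem is false (Example 5.2). Also, equation (29) of [2] lists two expressions for $\mathbf g^k$, which agree only at feasible points. We take the one used in its derivation and proof.

### 4.2. Global convergence

The following is [2, Theorem 4.2]. As in the proof given there, "the limit point" means the limit of the whole sequence. Example 5.1 shows that it cannot mean an arbitrary cluster point.

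**Theorem 4.1** (Main theorem). *If the iterates of $L_{ts}$-ADMM converge to $(\mathbf w^*,b^*,\mathbf d^*,\boldsymbol\beta^*)$, then $(\mathbf w^*,b^*,\mathbf d^*)$ is a local optimal solution of (4).*

**Proof.** Two facts hold for all $k$ and $i$. First, *the $\mathbf d$-step avoids the kink of $\ell$ and records its derivative*:

$$d_i^{k+1}\notin(1/\theta,\theta),\qquad\eta\,\ell'(d_i^{k+1})=\tau(g_i^k-d_i^{k+1}).\tag{11}$$

Indeed, for $i\in\Gamma_k$ we have $0<d_i^{k+1}\le1/\theta$, and both sides equal $2\eta d_i^{k+1}$ because $\tau(\theta^2-1)=2\eta$. For $i\notin\Gamma_k$ we have $d_i^{k+1}=g_i^k\notin(0,\theta)$, and both sides vanish.

Second, *resetting a multiplier to zero is itself a multiplier step*. For $i\notin\Gamma_k$, (10a) reads $-\beta_i^k=\tau(d_i^{k+1}-r_i^k)$, so (10d) becomes

$$\beta_i^{k+1}-\beta_i^k=\begin{cases}\rho\tau\,(d_i^{k+1}-r_i^{k+1}),&i\in\Gamma_k,\\ \tau\,(d_i^{k+1}-r_i^k),&i\notin\Gamma_k.\end{cases}\tag{12}$$

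Now let $k\to\infty$.

(i) The left side of (12) tends to $0$, while both expressions on the right tend to positive multiples of $d_i^*-r_i(\mathbf w^*,b^*)$. Hence $\mathbf d^*=\mathbf r(\mathbf w^*,b^*)$.

(ii) It follows that $\tau(\mathbf g^k-\mathbf d^{k+1})\to-\boldsymbol\beta^*$. So (11) gives $d_i^*\ne1$ and, by continuity of $\ell'$ away from $1$, $\beta_i^*=-\eta\ell'(d_i^*)$.

(iii) By (i), the bracket in (10b) is $\boldsymbol\beta^{k+1}+o(1)$. As $\boldsymbol\beta^{k+1}$ vanishes outside $\Gamma_k$, we get $\mathbf w^*+H^\top\boldsymbol\beta^*=\mathbf 0$. Likewise, (10c) gives $\langle\mathbf y,\boldsymbol\beta^*\rangle=0$.

These are the hypotheses of Lemma 2.1. □

**Remark 4.2.** The limit of (11) is (9) with $\kappa=1/\tau$. Thus we also recover the intermediate conclusion of [2] that the limit is proximal stationary. The proof allows every $\rho>0$ and any rule for the tie $g_i^k=\theta$. It applies unchanged along any subsequence on which the $k$th and $(k+1)$st iterates have a common limit.

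## 5. Examples

Both examples use $n=1$, $m=2$, $x_1=y_1=1$ and $x_2=y_2=-1$. Then $H=\mathbf e$, and

$$f(w,0)=\tfrac12w^2+2\eta(1-w)^2,\qquad0\le w\le1.$$

Since $\langle\mathbf y,\mathbf e\rangle=0$, the iteration preserves the property that $b=0$ and $\boldsymbol\beta$ is a multiple of $\mathbf e$.

**Example 5.1** (Cluster points need not be optimal). Let $\eta=1/16$ and $\tau=1/8$, so that $\theta=\sqrt2$. Let $\rho\ge3/2$, which includes the value $1.618$ used in [2]. Starting from $w^0=b^0=0$ and $\boldsymbol\beta^0=\mathbf 0$, we get $\Gamma_0=\{1,2\}$ and

$$\mathbf d^1=\tfrac12\mathbf e,\qquad w^1=\tfrac1{10},\qquad\boldsymbol\beta^1=-\tfrac{\rho}{20}\mathbf e,\qquad\mathbf g^1=\big(\tfrac9{10}+\tfrac{2\rho}5\big)\mathbf e.$$

Since $g_i^1\ge3/2>\theta$, the set $\Gamma_1$ is empty. Hence $\mathbf d^2=\mathbf g^1$, $w^2=0$ and $\boldsymbol\beta^2=\mathbf 0$, and the iterates repeat with period two. Neither cluster point is feasible, because $\mathbf r^1=\frac9{10}\mathbf e\ne\mathbf d^1$ and $\mathbf r^2=\mathbf e\ne\mathbf d^2$. So the convergence hypothesis of Theorem 4.1 cannot be dropped.

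**Example 5.2** (The misprinted divisor). Let $\eta=3/2$ and $\tau=1$, so that $\theta=2$, and replace $\theta^2$ by $\theta$ in (10a). Then $(w,b,\mathbf d,\boldsymbol\beta)=(\frac23,0,\frac13\mathbf e,-\frac13\mathbf e)$ is a fixed point. It is not locally optimal, since $\partial f/\partial w=-4/3$ there.

## 6. Conclusion

The $\mathbf d$-iterates of $L_{ts}$-ADMM stay a fixed distance from the only kink of the loss, and the multiplier update forces feasibility in the limit, both on and off the working set. A limit is therefore a zero of the gradient of a locally convex function, which proves the main theorem of [2]. Example 5.1 shows that the iterates need not converge. Finding conditions on $\tau$ and $\rho$ that guarantee convergence is a separate question, which we have not addressed.
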